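# Line-independent control of AC islanded microgrids with a pilot voltage in place of synchronized clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Line-independent plug-and-play controllers regulate each unit of an AC islanded microgrid to a prescribed voltage phasor, but they rely on synchronized clocks. We show that clock synchronization can be replaced by an arbitrarily small negative-sequence pilot voltage, which drives no line current in steady state. We consider balanced microgrids with dynamic RL lines and unknown passive linear loads located at the units. Each unit measures the current it exports. We construct fixed-gain local controllers that use no line data and no communication network. On every connected network whose steady currents respect the unit ratings, and for arbitrary constant clock rates and offsets, the family of exactly tracking solutions is locally exponentially stable. If the clock rates lie within a known tolerance, a local randomized restart rule gives almost sure convergence from every initial state, although with no useful bound on the transient. We also prove a converse for two units with different nonzero references. Any time-invariant communication-free design that admits the pilot-free steady state at nominal frequency, for an open set of lines, also admits steady states with wrong angles.

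## 1 Introduction

An AC islanded microgrid (ImG) has no main grid to set its voltage or to keep its time. Both tasks fall to the controllers of its Distributed Generation Units (DGUs), and existing designs differ in how they treat time.

Droop-type controllers synchronize through the power flows and tolerate clock drift [5]. Recent local certificates guarantee their small-signal stability under changes of topology [8], [9]. Their voltage angles, however, are determined by the load flow. Dispatchable virtual oscillators [7] attain prescribed angles, but through power set-points computed from the line parameters.

A second family regulates each voltage to a prescribed phasor in a common rotating frame. Within this family, Tucci and Ferrari-Trecate [1] made the Plug-and-Play (PnP) design of [2] *line-independent*: each controller is computed from its own DGU, and stability holds on every network. Passivity arguments later covered dynamic lines and wider classes of loads [3], [4].

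These designs need a common clock, supplied by GPS [6] or by a communication network. Constant clock offsets, which are simulated in [1, Section 4.1], leave tracking errors. Rate errors are more serious: at 50 Hz, two clocks that differ by 10 ppm put their references in antiphase after 1000 s.

In this paper we remove the common clock while keeping prescribed phasors and line independence. Every DGU adds to its reference a negative-sequence voltage of the same small amplitude, called the *pilot*. The pilot drives no line current precisely when all DGUs agree on time, whatever the lines are. Each DGU therefore corrects its clock until its exported pilot current vanishes. For balanced ImGs with RL lines and passive linear loads at the DGUs, we prove the following.

1. Fixed local controllers give exact tracking with local exponential stability, on every connected network operated within the current ratings and for arbitrary constant clock rates (Theorem 1).
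2. If a clock tolerance is known, local random restarts give almost sure convergence from every initial state (Theorem 2).
3. When two nonzero references differ, no time-invariant communication-free design can single out the pilot-free steady state at nominal frequency for an open set of lines (Theorem 3). When all references are equal, no pilot is needed.

Several ingredients have precedents. Small auxiliary AC signals have been injected to share load [10] and to restore frequency [11]. Proportional-integral clock synchronization over a communication graph is well established [12], [13]. Rotating admittances by a frequency-dependent factor is a scalar case of the multipliers in [8], [9]. The restart rule follows the idea of stabilization by exhaustive search [15]. To our knowledge, exact phasor tracking with unknown clock rates and line-independent gains has not been obtained before.

The main difficulty is that rejecting rate errors needs a double integrator, which is not passive. Its phase margin tends to zero on weak or large networks, where small asymmetries can destabilize second-order consensus [14]. Here the coupling is also dynamic, has arbitrary R/X ratios, and is periodically modulated by the main voltage. We split it into two parts. The first is symmetric at zero frequency and satisfies a relative bound that is uniform over all RL networks. The second acts only on the filtered third derivative of the clock errors, which is enough to compensate for the vanishing margin.

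Section 2 presents the model. Section 3 gives the controllers, the stability theorems and the PnP operations. Section 4 contains the converse. Theorems 1 and 2 are proved in the Appendix.

**Notation.** We write $j=\sqrt{-1}$, $\mathbb C_+=\{s:\operatorname{Re}s\ge0\}$, and $\mathbf 1$ for the vector of ones. A constant is *absolute* if it depends on no data of the ImG. The symbols $\lesssim$, $\gtrsim$ and, in Section 3, $O(\cdot)$ hide absolute constants.

## 2 Microgrid model

Three-phase signals without zero sequence are represented by complex signals in the stationary frame. Positive and negative sequences correspond to $e^{j\omega t}$ and $e^{-j\omega t}$.

There are $N$ DGUs, joined by a connected graph with incidence matrix $B$. As in [1], each DGU consists of a converter with command $V_{ti}$, an RLC filter and a local load:

$$
\begin{aligned}
C_{ti}\dot V_i&=I_{ti}-I_{Li}-I_i,\\
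L_{ti}\dot I_{ti}&=-R_{ti}I_{ti}-V_i+V_{ti},\\
L\dot\iota&=-R\iota+B^TV,\qquad I=B\iota .
\end{aligned}\tag{1}
$$

The filter parameters are positive. The vector $\iota$ collects the line currents, and $R$, $L$ are arbitrary positive diagonal matrices. DGU $i$ measures $V_i$, $I_{ti}$ and its exported current $I_i$.

The loads are $I_{Li}=Y_{Li}(s)V_i$, where $Y_{Li}$ is real, rational and proper, has a Hurwitz realization, and satisfies $\operatorname{Re}Y_{Li}\ge0$ on $\mathbb C_+$. Compared with [1], we keep the line dynamics, model loads as admittances instead of exogenous currents, and use the additional measurement $I_i$.

The only time available to DGU $i$ is $\tau_i=\alpha_it+\beta_i$, with unknown constants $\alpha_i>0$ and $\beta_i$. The nominal frequency is $\omega_0$.

**Problem 1.** Given references $V_i^*\in\mathbb C$ and $\varepsilon>0$, design local controllers, independent of $N$, $B$, $R$, $L$ and the clocks, such that

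$$
V_i(t)-V_i^*e^{j(\omega t+\phi)}-\varepsilon e^{-j(\omega t+\phi)}\longrightarrow0\qquad\text{for all }i, \tag{2}
$$

with a common phase $\phi$ and a common frequency $\omega$ close to $\omega_0$.

## 3 Design of stabilizing controllers

Each controller has a phase $\theta_i$ and a rate correction $w_i$. Its filters run in the time variable $\theta_i$. Thus, with $D_i=d/d\theta_i$, the notation $K(D_i)f$ means the output of a minimal realization of $K$ with state equation $d\chi/d\theta_i=A_K\chi+B_Kf$. Define

$$
\begin{gathered}
\Pi(s)=\frac{s^3}{(s+1)^3},\qquad S(s)=\Pi(s+j),\qquad F(s)=\frac{(1+j)(s-j)^4}{(s+1)^8},\\
K_+(s)=-\frac{b\,(s+j)^3}{(s-j)(s+1)^3},\qquad K_-(s)=\frac1{S(s)}-1 ,
\end{gathered}
$$

where $b>0$ is an absolute constant fixed in Proposition 1.

Choose local gains $r_i,k_i>0$ and set $J_i=r_iI_i$. The voltage loop is

$$
\begin{aligned}
E_i&=V_i^*e^{j\theta_i}+\varepsilon e^{-j\theta_i},\\
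\xi_i&=(1+K_+(D_i))(E_i-V_i),\\
u_i&=V_i+\xi_i+K_-(D_i)(\xi_i-J_i),
\end{aligned}\tag{3}
$$

$$
V_{ti}=V_i+k_i\big((u_i-V_i)/r_i-I_{ti}\big).\tag{4}
$$

The clock loop, with a common gain $a>0$, is

$$
\begin{gathered}
p_i=F(D_i)J_i,\qquad e_i=\varepsilon^{-1}\operatorname{Re}(e^{j\theta_i}p_i),\\
\frac{d\theta_i}{d\tau_i}=\omega_0\exp(w_i-ae_i),\qquad \frac{dw_i}{d\theta_i}=-a^2e_i .
\end{gathered}\tag{5}
$$

The closed loop is a smooth autonomous system, with $\theta_i$ taken modulo $2\pi$. The clock rates enter it only through the sums $w_i+\log\alpha_i$.

### 3.1 Local conditions and synchronous solutions

**Assumption 1.** With $\kappa$ the absolute constant of Proposition 1,

$$
r_i\big(2\omega_0C_{ti}+\|Y_{Li}\|_\infty\big)\le\kappa,\qquad (2\omega_0L_{ti}+R_{ti})/k_i\le\kappa .
$$

These inequalities can always be met by taking $r_i$ small and $k_i$ large. Only upper bounds on the local parameters are needed.

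Fix $\omega\in(0,2\omega_0)$. In Sections 3.1 and 3.2 and in Appendix A, we rescale time so that this frequency equals one, and absorb the factor $\omega$ into $L$. Put

$$
m_i(s)=\frac{s\omega L_{ti}+R_{ti}}{k_i},\qquad y_i(s)=r_i\big(s\omega C_{ti}+Y_{Li}(\omega s)\big),
$$

and $\mathcal Y(s)=\operatorname{diag}(r_i)\,B(R+sL)^{-1}B^T$. Equations (1) and (4) give

$$
(1+m_i)(J_i+y_iV_i)=u_i-V_i,\qquad J=\mathcal YV. \tag{6}
$$

On $\mathbb C^N$ we use the inner product $\langle x,z\rangle=\sum_i\bar x_iz_i/r_i$ and the induced norms. Then

$$
\langle x,\mathcal Y(s)x\rangle=\sum_\ell\frac{|(B^Tx)_\ell|^2}{R_\ell+sL_\ell}. \tag{7}
$$

Setting $\theta_i=t$ for all $i$ turns the plant and the filters into a linear time-invariant system with input $E$. We call it the *frozen system*. For $E=0$, equations (3) and (6) give $J_i=-Y_iV_i$, where

$$
Y_i=\frac{1+K_++S(1+m_i)y_i}{1+m_iS}=y_i+\frac{1+K_+-(1-S)y_i}{1+m_iS}. \tag{8}
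$$

Let $Y=\operatorname{diag}(Y_i)$ and $\Lambda(s)=1+|K_+(s)|$.

**Proposition 1.** *There are absolute constants $b>0$ and $\kappa\in(0,1/6]$ such that, under Assumption 1, for all $s\in\mathbb C_+\setminus\{j\}$:*

*(i) $\operatorname{Re}(1+m_iS)\ge\frac12$ and $|Y_i|\lesssim\Lambda\,(1+|s|)$;*

*(ii) $|Y_i-1|\lesssim|s+j|^3$ if $|s+j|\le1$;*

*(iii) $\mathcal Y+Y$ is invertible, and $\|(\mathcal Y+Y)^{-1}\|\lesssim(1+|s|)^2/\Lambda$.*

*Proof.* Write $m_i=m's+m''$ with $m',m''\in[0,\kappa]$. Both $S$ and $s(1-S)$ are bounded on $\mathbb C_+$. Hence $m_iS=m's+O(\kappa)$ and $(1-S)y_i=O(\kappa)$, which gives (i) for small $\kappa$. Part (ii) follows from

$$
Y_i-1=\frac{K_++S\big((1+m_i)y_i-m_i\big)}{1+m_iS},
$$

because $K_+$ and $S$ have triple zeros at $-j$.

For (iii), we construct a unit complex number $\sigma(s)$ such that

$$
\operatorname{Re}\frac{\sigma}{R_\ell+sL_\ell}\ge0\ \text{ for all }\ell,\qquad \operatorname{Re}\,\sigma(1+K_+)\ge\Lambda/6. \tag{9}
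$$

Write $K_+=bK_0(s)/(s-j)$. The function $K_0$ is bounded on $\mathbb C_+$, and $K_0(j)=2-2j$. Choose $d\in(0,1)$ such that $|\arg K_0+\pi/4|\le\pi/16$ for $|s-j|\le d$. Then choose $b$ such that $|K_+|\le1/2$ on the rest of $\mathbb C_+$, where we take $\sigma=1$.

For $|s-j|\le d$, the line admittances have arguments in $[-\pi/2,0]$, and $\arg K_+\in[-13\pi/16,5\pi/16]$. Take $\sigma=1$ if $\arg K_+\ge-\pi/4$, and $\sigma=e^{3\pi j/8}$ otherwise. In both cases $\sigma$ and $\sigma K_+$ have arguments of modulus at most $7\pi/16$. Since $\cos(7\pi/16)>1/6$, we obtain (9).

We next show that

$$
\operatorname{Re}\,\sigma Y_i\gtrsim\Lambda/(1+|s|)^2. \tag{10}
$$

For large $|s|$, the numerator $A=1+K_+-(1-S)y_i$ equals $A_\infty+O(1/|s|)$, where $A_\infty=1-3r_i\omega C_{ti}\in[\frac12,1]$. Therefore

$$
A_\infty(1+m_iS)/A=1+m's+O(\kappa)+O(1/|s|).
$$

For small $\kappa$ and $|s|\ge\nu$, with $\nu\ge3$ a large absolute constant, this number has real part at least $1/2$ and modulus $\lesssim1+|s|$. Its inverse thus has real part $\gtrsim(1+|s|)^{-2}$. In this region $\sigma=1$, $\Lambda\le3/2$ and $\operatorname{Re}y_i\ge0$, so (10) follows from (8).

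For $|s|\le\nu$ we have $Y_i=1+K_++O(\kappa\Lambda)$. After reducing $\kappa$, (10) follows from (9).

Finally, (7), (9) and (10) give $\operatorname{Re}\,\sigma\langle x,(\mathcal Y+Y)x\rangle\gtrsim\Lambda(1+|s|)^{-2}\|x\|^2$, which proves (iii). ∎

**Proposition 2.** *Under Assumption 1 the frozen system is Hurwitz. Its steady state under the input (3) satisfies*

$$
V_i=V_i^*e^{jt}+\varepsilon e^{-jt},\qquad J=\mathcal Y(j)V^*e^{jt},\qquad p=0. \tag{11}
$$

*Proof.* We use two consequences of the Hautus tests. Suppose that the input and state of a minimal filter are proportional to $e^{st}$, where $s$ is one of its poles. Then the input is zero. If the output is also zero, then so is the state.

Consider an unforced solution proportional to $e^{st}$, with $s\in\mathbb C_+$.

- If $s\ne\pm j$, then $(\mathcal Y+Y)V=0$.
- If $s=j$, the input $-V$ of $K_+$ vanishes.
- If $s=-j$, the input of $K_-$ vanishes, so $J=\xi=-V=-Y(-j)V$.

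By Proposition 1, $V=0$ in every case. Hence the line, load and $F$ states vanish, and so do $I_t$ and $u$. Then $\xi=0$: this was shown for $s=-j$, and otherwise (3) gives $\xi/S(s)=0$. The filters $K_\pm$ now have zero inputs and outputs, so their states vanish. The frozen system is therefore Hurwitz.

In the steady response to $V^*e^{jt}$ the input of $K_+$ vanishes, so the voltage phasor is $V^*$. In the response to $\varepsilon\mathbf 1e^{-jt}$ the input of $K_-$ vanishes, so $\mathcal Y(-j)V=\varepsilon\mathbf 1-V$. The unique solution is $V=\varepsilon\mathbf 1$, with $J=0$. Finally, $p=0$ because $F(j)=0$. ∎

Since $e=0$ along (11), setting $w_i=\log(\omega/(\alpha_i\omega_0))$ gives a periodic solution of the full closed loop. We call it, and each of its time shifts, a *synchronous solution of frequency $\omega$*. Along it, the error in (2) is identically zero.

### 3.2 Design of the clock loop

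Let $I_i^{\max}$ be the rated export current of DGU $i$. We call $\omega\in(0,2\omega_0)$ *admissible* if $|I_i|\le I_i^{\max}$ for all $i$ along the synchronous solution of frequency $\omega$.

**Assumption 2.** A common constant $U$ satisfies $\varepsilon+|V_i^*|+r_iI_i^{\max}\le U$ for all $i$.

We linearize along the synchronous solution $\theta_i=t$. Let $\vartheta=\delta\theta$ and $v=\delta w$, where $\delta$ denotes a variation. Then (5) gives

$$
\dot\vartheta=v-a\,\delta e,\qquad \dot v=-a^2\delta e. \tag{12}
$$

To describe $\delta e$, define

$$
\begin{gathered}
H=\mathcal Y(\mathcal Y+\mathrm{Id})^{-1},\qquad \Psi(s)=-jF(s-j)H(s-j),\\
G(s)=\tfrac12\big(\Psi(s)+\overline{\Psi(\bar s)}\big),
\end{gathered}
$$

with entrywise conjugation. By (7), $\|H\|\le1$ on $\mathbb C_+$. Hence $\|G\|\le c_2$ there, for an absolute $c_2$. Below, transfer functions act on signals on $[0,\infty)$ with zero initial state.

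**Proposition 3.** *Let Assumptions 1 and 2 hold and let $\omega$ be admissible. Every solution of the variational equation satisfies*

$$
\delta e=G\vartheta+\Delta(\Pi\vartheta)+e^0, \tag{13}
$$

*where $e^0$ decays exponentially and*

$$
\Delta z=\operatorname{Re}\Big(e^{jt}\sum_\pm X^\pm[e^{\pm jt}z]\Big)
$$

*for stable proper rational matrices $X^\pm$. The $L^2$ gain of $\Delta$ is at most $c_3U/\varepsilon$, with $c_3$ absolute.*

*Proof.* Let $f$ be a signal of DGU $i$, with synchronous value $f^\circ=f^+e^{jt}+f^-e^{-jt}$. Put $\vartheta^\pm=e^{\pm jt}\vartheta$ and

$$
\tilde f=\delta f-\vartheta_i\dot f^\circ=\delta f-\sum_\pm(\pm j)f^\pm\vartheta_i^\pm .
$$

Then $\tilde E_i=0$. A filter $\dot\chi=\dot\theta_i(A_K\chi+B_Kf)$ linearizes to $\delta\dot\chi=A_K\delta\chi+B_K\delta f+\dot\vartheta_i\dot\chi^\circ$, that is, to $\dot{\tilde\chi}=A_K\tilde\chi+B_K\tilde f$.

Use the plant variations and the $\tilde\chi$ as coordinates. They obey the frozen system, driven by constant multiples of the $\vartheta_i^\pm$. By Proposition 2, their initial values contribute only the decaying term $e^0$. We compute the remaining response.

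Omit the index $i$ for the moment, and set $P=1+m$ and $Q=(1+m)y$. Applying (6) to the variations and to the synchronous phasors gives

$$
P\tilde J+Q\tilde V+\sum_\pm(\pm j)q^\pm\vartheta^\pm=\tilde u-\tilde V,
$$

where $q^\pm=(P-P(\pm j))J^\pm+(Q-Q(\pm j))V^\pm$. The controller gives

$$
S(\tilde u-\tilde V)=-(1+K_+)\tilde V-(1-S)\tilde J .
$$

Eliminating $\tilde u$ yields

$$
\delta J=-Y\delta V+\sum_\pm\Xi^\pm\vartheta^\pm,\qquad \Xi^\pm=\pm j\Big(J^\pm+YV^\pm-\frac{Sq^\pm}{1+mS}\Big).
$$

The function $SP/(1+mS)=1-(1-S)/(1+mS)$ is $O(1)$. Moreover, $|V^\pm|,|J^\pm|\le U$, $V^-=\varepsilon$ and $J^-=0$. By Proposition 1, on $\mathbb C_+\setminus\{j\}$,

$$
|\Xi^\pm|\lesssim U\Lambda(1+|s|),\qquad \Xi^-=-j\varepsilon+O(\varepsilon|s+j|^3)\ \text{ for }|s+j|\le1 .
$$

Now collect the DGUs into vectors and diagonal matrices. Since $\delta J=\mathcal Y\delta V$, we have $\delta J=\Phi\sum_\pm\Xi^\pm\vartheta^\pm$, where

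$$
\Phi=\mathrm{Id}-Y(\mathcal Y+Y)^{-1}=H+H(\mathrm{Id}-Y)(\mathcal Y+Y)^{-1}.
$$

The first expression gives $\|\Phi\|\lesssim(1+|s|)^3$. The second gives $\|\Phi-H\|\lesssim|s+j|^3$ for $|s+j|\le1$. Hence

$$
\tilde J=-j\varepsilon H\vartheta^-+W^+\vartheta^++W^-\vartheta^-,
$$

where $W^+=\Phi\Xi^+-j\operatorname{diag}(J_i^+)$ and $W^-=\Phi\Xi^-+j\varepsilon H$ satisfy

$$
\|W^\pm\|\lesssim U\Lambda(1+|s|)^4,\qquad \|W^-\|\lesssim\varepsilon|s+j|^3\ \text{ for }|s+j|\le1 .
$$

Set $X^\pm(s)=\varepsilon^{-1}F(s)W^\pm(s)/\Pi(s\mp j)$. On $\mathbb C_+$,

$$
|F|\lesssim\frac{|s-j|^4}{(1+|s|)^8},\qquad \Lambda\lesssim\frac{1+|s|}{|s-j|},\qquad |\Pi(s\mp j)|\gtrsim\frac{|s\mp j|^3}{(1+|s|)^3}.
$$

Thus $\|X^\pm\|\lesssim U/\varepsilon$ on $\mathbb C_+\setminus\{\pm j\}$. Being rational, the $X^\pm$ are stable and proper.

Since $p^\circ=0$, we have $\delta e=\varepsilon^{-1}\operatorname{Re}(e^{jt}F\tilde J)$. Now (13) follows from $\Pi(s\mp j)\vartheta^\pm=e^{\pm jt}\Pi\vartheta$ and the fact that $\vartheta$ is real. ∎

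The next proposition shows that the dynamics of $G$ are small *relative to its static part*, uniformly over all networks.

**Proposition 4.** *The matrix $G(0)$ is self-adjoint and positive semidefinite, with kernel $\operatorname{span}\mathbf 1$. Also $G(s)\mathbf 1=0$, and the range of $G(s)$ is orthogonal to $\mathbf 1$. There is an absolute $c_1\ge1$ such that, for $|s|\le1/2$ and all $x$,*

$$
|\langle x,(G(s)-G(0))x\rangle|\le c_1|s|\,\langle x,G(0)x\rangle. \tag{14}
$$

*Proof.* With $\hat R=R+B^T\operatorname{diag}(r_i)B$, we have $H=\operatorname{diag}(r_i)B(\hat R+sL)^{-1}B^T$. Choose a real basis $(x_n)$ that is $L$-orthonormal and satisfies $\hat Rx_n=\rho_nLx_n$, with $\rho_n>0$. Then

$$
H(s)=\sum_n\frac{H_n}{s+\rho_n},\qquad H_n=\operatorname{diag}(r_i)(Bx_n)(Bx_n)^T .
$$

Each $H_n$ is real, self-adjoint and positive semidefinite. Their common kernel is $\ker B^T=\operatorname{span}\mathbf 1$. It follows that $G(s)=\sum_n\varphi_n(s)H_n$, where

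$$
\varphi_n(s)=\tfrac12\big(\psi_n(s)+\overline{\psi_n(\bar s)}\big),\qquad \psi_n(s)=\frac{-jF(s-j)}{\rho_n+s-j}.
$$

Since $F(-j)=1+j$,

$$
\varphi_n(0)=\frac{\rho_n+1}{\rho_n^2+1}\ge\frac1{|\rho_n-j|}.
$$

On $|s|\le1/2$, the function $F(s-j)$ is analytic and bounded, and $|\rho_n+s-j|\ge|\rho_n-j|/2$. Hence $|\varphi_n(s)|\lesssim\varphi_n(0)$ on this disc. The Schwarz lemma gives $|\varphi_n(s)-\varphi_n(0)|\le c_1|s|\varphi_n(0)$. Multiplying by $\langle x,H_nx\rangle\ge0$ and summing proves (14). The other claims follow from the same expansion. ∎

Equations (12) and (13) lead to the matrix

$$
M(s)=\frac{s^2}{a(s+a)}\mathrm{Id}+G(s).
$$

**Proposition 5.** *Let $s_0=1/(4c_1)$ and $0<a\le\min\{s_0,s_0/(4c_2)\}$. Then $\Pi M^{-1}$ is stable and strictly proper, and $\|\Pi M^{-1}\|_\infty\le16c_1a$.*

*Proof.* Let $s\in\mathbb C_+\setminus\{0\}$ and $\zeta=s^2/(a(s+a))$. Note that $|\Pi(s)|\le\min\{1,|s|^3\}$.

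If $|s|\ge s_0$, then $|\zeta|\ge|s|/(2a)\ge2c_2$. Hence $\|M^{-1}\|\le4a/|s|\le16c_1a$.

If $|s|\le s_0$, put $\mu=\min\{1,|s|/a\}$. For fixed $|s|$, the angle $\arg\zeta=2\arg s-\arg(s+a)$ is odd and increasing in $\arg s$. Therefore

$$
|\arg\zeta|\le\pi-\arctan(|s|/a)\le\pi-\pi\mu/4 .
$$

We have $c_1|s|\le\mu/4$. By (14), for every unit vector $x$, the number $\langle x,G(s)x\rangle$ lies in the closed sector $|\arg|\le\arcsin(\mu/4)\le\pi\mu/8$. Consequently

$$
|\langle x,Mx\rangle|\ge|\zeta|\sin\frac{\pi\mu}8\ge\frac{|\zeta|\mu}4\ge\frac{|s|^3}{8as_0^2},
$$

where we used $\mu\ge|s|/s_0$ and $|s+a|\le2s_0$. Thus $\|\Pi M^{-1}\|\le8as_0^2\le a$.

The rational matrix $\Pi M^{-1}$ is therefore bounded on $\mathbb C_+\setminus\{0\}$ and vanishes at infinity, which proves the claim. ∎

We can now state the main result.

**Theorem 1.** *There is an absolute constant $a_0>0$ with the following property. Let Assumptions 1 and 2 hold, and let*

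$$
0<a\le a_0\,\varepsilon/U .
$$

*Consider the ImG of Section 2 with controllers (3)–(5), on any connected network and with any clock rates and offsets. For every admissible $\omega$ there are $\eta,c,\lambda>0$ such that every solution $x$ starting at distance $d<\eta$ from the synchronous orbit of frequency $\omega$ satisfies*

$$
|x(t)-x'(t)|\le c\,d\,e^{-\lambda t},\qquad t\ge0,
$$

*for a synchronous solution $x'$ whose frequency $\omega'$ obeys $|\omega'-\omega|\le cd$. In particular, (2) holds exponentially with frequency $\omega'$.*

The proof is in Appendix A.

**Remark 1.** The controllers do not depend on the network, but $\eta$, $c$ and $\lambda$ do. If the DGUs start with $w_i=0$, their rate errors count towards the initial distance $d$. The filter orders and the absolute constants have not been optimized.

### 3.3 Convergence from arbitrary initial states

Suppose that $|\log\alpha_i|\le\gamma$ for a known $\gamma>0$. We give each DGU a supervisor with two modes. Equation (4) is used in both.

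In the *closed mode*, the DGU runs (3) and (5). Let $T_i$ be the local time since it entered this mode. The DGU *trips* as soon as

$$
|V_i-E_i|+|p_i|\ge\varepsilon(1+T_i)^{-3},\quad\text{or}\quad|w_i|\ge2\gamma,\quad\text{or}\quad|u_i|\ge2U. \tag{15}
$$

In the *open mode*, the filters are stopped, $e_i$ is replaced by zero, and $u_i=u_i^+e^{j\theta_i}+u_i^-e^{-j\theta_i}$ with constants $|u_i^\pm|\le2U$. The DGU is *idle* if it is in the open mode with $u_i^\pm=0$. A trip makes it idle.

Each DGU has an independent Poisson process of unit rate in local time. Its ticks are ignored in the closed mode. In the open mode, each tick triggers one of three equally likely actions:

- (a) become idle;
- (b) redraw $u_i^\pm$, $\theta_i$ and $w_i$ uniformly from the disc of radius $2U$, the circle and $[-2\gamma,2\gamma]$, respectively;
- (c) draw the filter states from a standard Gaussian and enter the closed mode.

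All draws are independent.

**Theorem 2.** *Let the hypotheses of Theorem 1 hold, let $\omega_0$ be admissible, and let $|\log\alpha_i|\le\gamma$ for all $i$. From every initial state of the supervised ImG, almost surely, all DGUs eventually remain in the closed mode, and (2) holds for some $\phi$ and some $\omega$ with $|\log(\omega/\omega_0)|\le3\gamma$.*

The proof is in Appendix B.

**Remark 2.** Theorem 2 shows that Problem 1 can be solved globally, but the supervisor is not a practical restart procedure. Its search is blind, and the voltages are not regulated while it lasts.

### 3.4 PnP operations

**Plug-in.** A new DGU takes the shared constants $\varepsilon$, $U$ and $a$, and chooses $r_i$ and $k_i$ from its own data to satisfy Assumptions 1 and 2. This is possible whenever $\varepsilon+|V_i^*|<U$. No other controller changes. If the new steady currents respect the ratings, Theorem 1 applies to the enlarged ImG. Under the hypotheses of Theorem 2, the new DGU needs no prior synchronization.

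**Unplugging.** Removing a DGU or a line requires no retuning. If the graph splits, the results apply to each island that respects the ratings, and each island selects its own frequency and phase.

## 4 Necessity of the pilot

Theorem 1 allows any $\varepsilon>0$. We now show that $\varepsilon=0$ cannot be allowed in general, even with perfect clock rates.

**Theorem 3.** *Consider two DGUs with fixed loads, distinct nonzero references $V_1^*,V_2^*$, and arbitrary time-invariant controllers that use only local measurements. Let $\mathcal O$ be a nonempty open set of line admittances $g=1/(R+j\omega_0L)$. Suppose that, for every $g\in\mathcal O$, the closed loop has a solution with $V_i=V_i^*e^{j\omega_0t}$ and sinusoidal line current. Then, for every $g\in\mathcal O$ and every sufficiently small real $\phi$, it also has a solution with*

$$
V_1=V_1^*e^{j\omega_0t},\qquad V_2=V_2^*e^{j(\omega_0t+\phi)} .
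$$

*Proof.* Put

$$
g_1=g\,\frac{V_1^*-V_2^*e^{j\phi}}{V_1^*-V_2^*},\qquad g_2=g_1e^{-j\phi}.
$$

Both lie in $\mathcal O$ for small $\phi$. Take the trajectory of DGU 1, including its load and controller, from the assumed solution for $g_1$. Take that of DGU 2 from the solution for $g_2$, advanced in time by $(2\pi+\phi)/\omega_0$. The voltages are then as claimed, and

$$
I_1=-I_2=g\,(V_1^*-V_2^*e^{j\phi})e^{j\omega_0t}.
$$

This current satisfies the equation of the line $g$. The two trajectories therefore form a solution on that line. ∎

If the assumed solutions have period $2\pi/\omega_0$ and depend continuously on $g$, the erroneous ones accumulate at the desired one. The prescribed angle is then not even locally attractive.

**Remark 3.** Equal references need no pilot. To regulate every voltage to $V^{\rm ref}e^{j(\omega t+\phi)}$ with $V^{\rm ref}>0$, take $V_i^*=0$ and $\varepsilon=V^{\rm ref}$, and conjugate the inputs and outputs of each controller. The plant (1) has real coefficients, so Theorems 1 and 2 apply unchanged.

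## 5 Conclusions

For balanced ImGs with passive linear loads at the DGUs, prescribed voltage phasors can be stabilized within the current ratings without line data, synchronized clocks or a communication network. The cost is a measurement of the exported current and, for unequal references, an arbitrarily small pilot voltage.

The results are theoretical and assume exact measurements and unsaturated converters. Unmetered loads, unbalance or mismatched pilot amplitudes can bias the errors $e_i$ and make the common frequency drift. Robustness to these effects, and an efficient replacement for the random restarts, remain open.

## Appendix A. Proof of Theorem 1

Take $a_0=\min\{s_0,\ s_0/(4c_2),\ 1/(32c_1c_3)\}$. Since $\varepsilon\le U$, Proposition 5 applies.

**Step 1: small gain.** Consider any solution of the variational equation, and let $z=\Pi\vartheta$. Taking Laplace transforms in (12) and (13) gives

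$$
M\hat\vartheta=\frac{s\vartheta(0)+v(0)}{a(s+a)}-\hat e^0-\widehat{\Delta z}.
$$

By Proposition 5, $z=z^0-\Pi M^{-1}\Delta z$ with $z^0\in L^2(0,\infty)$. The operator $\Pi M^{-1}\Delta$ is causal, with gain at most $16c_1c_3aU/\varepsilon\le1/2$. Hence $\|z\|_{L^2(0,T)}\le2\|z^0\|_{L^2}$ for every $T$, and $z\in L^2(0,\infty)$.

**Step 2: Floquet multipliers.** Let $\mathcal C$ be the class of finite sums of functions $t^ne^{\lambda t}f(t)$, with $\operatorname{Re}\lambda\ge0$ and $f$ smooth and $2\pi$-periodic. We need two facts about it.

First, $\mathcal C\cap L^2(0,\infty)=\{0\}$. Indeed, the samples of such a function on $t_0+2\pi\mathbb N$ tend to zero for almost every $t_0$. They form an exponential polynomial with bases of modulus at least one, so they vanish.

Second, a stable filter maps a function in $\mathcal C$ to a function in $\mathcal C$ plus a decaying free response. This follows by extending its convolution integral to $-\infty$.

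Consider a solution in the generalized eigenspace of the Floquet multipliers of modulus at least one. Its components belong to $\mathcal C$. By Step 1, $z$ is a free response of $\Pi$, so

$$
\dddot\vartheta=(d/dt+1)^3z=0 .
$$

Thus $\vartheta=\vartheta^{(0)}+\vartheta^{(1)}t+\vartheta^{(2)}t^2$. Moreover, $z$ and $\Delta z$ decay exponentially. Since $\delta e\in\mathcal C$, equation (13) reduces to

$$
\delta e=G(0)\vartheta+G'(0)\dot\vartheta+\tfrac12G''(0)\ddot\vartheta. \tag{16}
$$

By (12), $\ddot\vartheta=-a(d/dt+a)\delta e$. The polynomial $\delta e$ is therefore the constant $-2\vartheta^{(2)}/a^2$.

We now use Proposition 4. The coefficient of $t^2$ in (16) gives $\vartheta^{(2)}\in\operatorname{span}\mathbf 1$. But (16) also shows that $\delta e\perp\mathbf 1$, so $\delta e=0$ and $\vartheta^{(2)}=0$. The remaining coefficients give $\vartheta^{(1)}\in\operatorname{span}\mathbf 1$ and then $\vartheta^{(0)}\in\operatorname{span}\mathbf 1$.

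If both of these vectors vanish, then $v=0$ and the other variables obey the unforced frozen system. They decay and belong to $\mathcal C$, so they vanish. Hence at most two multipliers, counted with multiplicity, have modulus at least one.

**Step 3: the nonlinear system.** Consider the Poincaré map on the section $\theta_1=0$. Its eigenvalues at the synchronous orbit are the Floquet multipliers, with one trivial multiplier removed. By Proposition 2, the synchronous solutions with frequencies near $\omega$ give a smooth regular curve of fixed points. So $1$ is an eigenvalue. By Step 2 it is simple, and all other eigenvalues lie inside the unit disc.

Choose local coordinates $(x_1,x_2)$ in which this curve is $x_2=0$. The map takes the form

$$
(x_1,x_2)\mapsto\big(x_1+O(|x_2|),\ (A_s+o(1))x_2\big),
$$

where $A_s$ has spectral radius less than one and $o(1)$ vanishes at the origin.

In a norm adapted to $A_s$, the iterates of $x_2$ contract geometrically. The increments of $x_1$ are then geometrically summable, with sum $O(d)$. Thus the iterates converge geometrically to a fixed point within distance $O(d)$. The return times converge geometrically as well, which gives an asymptotic phase. Smooth dependence on initial data between returns yields the stated estimate. ∎

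## Appendix B. Proof of Theorem 2

By (6), an idle DGU satisfies $J_i=-Y_i^0V_i$, where $Y_i^0=y_i+1/(1+m_i)$ has positive real part on $\mathbb C_+$. Together with (7), this shows that the plant (1), (4) with input $u$ is Hurwitz. The same argument applies to the lines and any set of idle DGUs, with the other voltages as inputs.

Since $|u_i|\le4U$ at all times, the plant state and its derivative have a deterministic bound, which depends on the initial state. Each entry into the closed mode requires a tick, so jumps do not accumulate.

**Proposition 6.** *Consider solution segments on intervals whose lengths tend to infinity, with uniformly bounded plant states. Suppose that, throughout these intervals, the DGUs in a fixed nonempty set $\mathcal A$ stay in the closed mode and all others stay idle. Then $\mathcal A$ contains every DGU. Moreover, after centering the intervals at zero and passing to a subsequence, all $\theta_i$ converge locally in $C^1$, modulo $2\pi$, to the same function $\omega t+\phi$.*

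*Proof.* By (15), for $i\in\mathcal A$ the signals $V_i-E_i$, $p_i$ and $e_i$ tend to zero locally uniformly, and $w_i$ is bounded. Along a subsequence, (5) gives $\theta_i\to\omega_it+\phi_i$ locally in $C^1$, with $\omega_i>0$. By the Arzelà–Ascoli theorem, we may assume that the plant states converge locally uniformly.

In the limit, the lines and idle DGUs form a Hurwitz system driven by

$$
V_i=V_i^*e^{j(\omega_it+\phi_i)}+\varepsilon e^{-j(\omega_it+\phi_i)},\qquad i\in\mathcal A.
$$

Its solution is bounded on $\mathbb R$, and is therefore a finite sum of sinusoids.

The identity $(D_i+1)^8p_i=(1+j)(D_i-j)^4J_i$ passes to the limit as an identity of distributions in $\theta_i$. Hence, for $i\in\mathcal A$, the current $J_i$ contains only the frequency $+\omega_i$.

Fix $h\in\mathcal A$, and let $V$ and $J$ now denote the phasors at frequency $-\omega_h$. Then $J_i=0$ on $\mathcal A$, and $J_i=-Y_i^0V_i$ elsewhere. Therefore

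$$
\operatorname{Re}\langle V,\mathcal YV\rangle+\sum_{i\notin\mathcal A}\operatorname{Re}Y_i^0\,|V_i|^2/r_i=0 .
$$

By (7) and connectivity, all the $V_i$ are equal, and they vanish at idle DGUs. But $V_h=\varepsilon e^{-j\phi_h}\ne0$. So no DGU is idle, and every DGU has $\omega_i=\omega_h$ and $\phi_i=\phi_h$ modulo $2\pi$. ∎

*Proof of Theorem 2.* By Proposition 6, there is a deterministic $T_*$ with the following property. If every DGU is either idle or closed, both kinds are present, and no tick occurs, then some DGU trips within time $T_*$.

Let $x^\circ$ be the synchronous solution with $\theta_i=\omega_0t$. Along it, $|w_i|\le\gamma$. By (6) and Assumptions 1 and 2, its input phasors satisfy $|u_i^+|+|u_i^-|\le(1+\kappa)^2U<2U$. Its parameters thus lie in the interior of the range of action (b).

Let $t_0$ be a stopping time at which some DGU is in the open mode. Given $T$ and $\eta'>0$, consider the following consecutive events.

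1. During one time unit, each DGU has exactly one tick, of type (a). No tick occurs during the next $NT_*$ time units.
2. During one time unit, each DGU has exactly one tick, of type (b), and draws values within $\eta'$ of those of $x^\circ$ at that time. No tick occurs during the next $T$ time units.
3. During one time unit, each DGU has exactly one tick, of type (c), and draws filter states within $\eta'$ of those of $x^\circ$ at that time.

After event 1, all DGUs are idle. The plant is Hurwitz and its state is bounded. By taking $T$ large and then $\eta'$ small, we can therefore make the plant and clock states at the end of event 2 arbitrarily close to those of $x^\circ$.

With exact parameters, $x^\circ$ solves the plant and clock equations in either mode. By Gronwall's inequality, the state then stays arbitrarily close to $x^\circ$ during event 3, uniformly in the tick times.

From then on, Theorem 1 bounds $|V_i-E_i|+|p_i|$ by an arbitrarily small multiple of a decaying exponential. It also keeps $w_i$ and $u_i$ strictly within their limits. Hence, for suitable deterministic $T$ and $\eta'$, no DGU ever trips again.

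Conditionally on the past at $t_0$, the three events have probability at least some deterministic $q>0$. This follows from the strong Markov property of the marked Poisson processes, because the densities of the draws are bounded below near the compact orbit of $x^\circ$.

Start each new trial at the first time, after the end of the previous one, at which some DGU is open. The probability that more than $n$ trials occur is at most $(1-q)^n$. Almost surely, therefore, all DGUs eventually remain in the closed mode.

On this event, (15) gives $V_i-E_i\to0$ and $e_i=O(t^{-3})$. Integrating (5) twice gives $\theta_i=\omega_it+\phi_i+o(1)$. Proposition 6, applied on the intervals $[n,3n]$, shows that the $\omega_i$ coincide and that the $\phi_i$ coincide modulo $2\pi$. This proves (2). Finally, $\omega=\alpha_i\omega_0e^{w_i(\infty)}$ with $|w_i(\infty)|\le2\gamma$, so $|\log(\omega/\omega_0)|\le3\gamma$. ∎
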